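# RAISING THE PRIOR LOWERS THE SCORE: A SHORT PROOF OF RECONSTRUCTION STABILITY FOR DECOMPOSED CRITICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Group-Anchored Value Estimation (GAVE) builds a state value from an estimated prompt prior and a learned log-likelihood ratio. Its main theorem bounds the expected error of this value by the prior error plus one quarter of the expected evidence error. The original proof introduces class-conditional densities, expresses the prior's contribution as an integral, and bounds that integral with an auxiliary polynomial identity. We prove the same theorem by a single pointwise comparison. The Bayesian update equals the prior plus a correction, and we replace the estimated prior by the true one in the denominator of that correction. The replacement is justified by $z^2\ge 0$, and the resulting correction has mean zero. The proof needs no integral formula, change of measure, or convexity argument. It keeps both constants, covers every prior estimate in $[0,1]$, and gives the same finite-sample bound.

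## 1 INTRODUCTION

Reinforcement learning for large language models (LLMs) often draws several rollouts per prompt and gives each a binary terminal reward. GAVE (Anonymous, 2027) estimates the prompt's success probability from these rewards and trains a critic to measure the evidence in a partial history. Bayes' rule then combines the two into a state value. Because the groups are small, the estimated prior is noisy, and at an individual state Bayes' rule can magnify this noise considerably.

The main theorem of that work, its Proposition 2, shows that there is no magnification on average. The substance of the theorem is the case of exact evidence, which has appeared earlier in other settings. Tasche (2014) bounds the bias of a classifier that uses the wrong class prior, and Kartik et al. (2021) bound the expected disagreement between Bayesians with different priors. The available arguments estimate an integral of densities, compare several probability laws, or use the curvature of the map from one posterior to another.

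This note obtains the theorem directly from the update formula. With prior $q$ and likelihood ratio $1+z$, the posterior is

$$
q+q(1-q)\,\frac{z}{1+qz}.
$$

The fraction is nonincreasing in $q$, **whatever the sign of $z$**. At the true prior it has mean zero, since the true posterior averages to the true prior. A prior that is too high is therefore corrected downward on average, while its posterior stays above the true posterior at every state. The same holds in reverse for a prior that is too low. These two observations give the bound. Our contribution is this proof; the statements below are those of Anonymous (2027).

## 2 PRELIMINARIES

### 2.1 VALUES UNDER BINARY REWARDS

Fix a policy $\pi$ and a prompt $x$. Let $s\sim P^\pi(\cdot\mid x)$ be an on-policy state and $R\in\{0,1\}$ the terminal reward of its rollout. We suppress $\pi$ and $x$ and define the prior, the value, and the evidence by

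$$
p=P(R=1),\qquad V(s)=P(R=1\mid s),\qquad \Delta(s)=\log\frac{P(s\mid R=1)}{P(s\mid R=0)}.
$$

As in the original statement, the definition of $\Delta$ presupposes $0<p<1$. Appendix B discusses degenerate priors.

### 2.2 THE RECONSTRUCTION MAP

GAVE combines a prior $q\in[0,1]$ with evidence $\delta\in\mathbb R$ through

$$
g(q,\delta)=\frac{qe^\delta}{qe^\delta+(1-q)}. \tag{1}
$$

This map is nondecreasing in $q$, because raising $q$ increases the weight $qe^\delta$ and decreases the weight $1-q$. Bayes' rule and the law of total probability give

$$
V=g(p,\Delta),\qquad \mathbb E\,V=p. \tag{2}
$$

The stability proof uses no other property of the model.

## 3 METHOD

We first rewrite the reconstruction as a correction to the prior (Section 3.1). We then state the stability theorem and its finite-sample consequence (Section 3.2).

### 3.1 CENTERING THE UPDATE AT THE PRIOR

Put $z=e^\delta-1$. Since $z>-1$, we have $1+qz>0$ for every $q\in[0,1]$, and Eq. (1) becomes

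$$
g(q,\delta)=\frac{q(1+z)}{1+qz}=q+q(1-q)\,\frac{z}{1+qz}. \tag{3}
$$

We call $z/(1+qz)$ the *score*. Raising the prior can only lower it:

$$
q\ge p\quad\Longrightarrow\quad \frac{z}{1+qz}\le\frac{z}{1+pz}. \tag{4}
$$

Indeed, cross-multiplying reduces this inequality to $pz^2\le qz^2$. For $q\le p$ it is reversed.

### 3.2 STABILITY OF THE RECONSTRUCTED VALUE

Applying Eq. (4) inside Eq. (3) yields the main theorem.

**Proposition 1** (Reconstruction stability; Anonymous, 2027, Proposition 2). *For every prior estimate $q\in[0,1]$ and every evidence estimator $f:\mathcal S\to\mathbb R$ on the state space,*

$$
\mathbb E\,\bigl|g(q,f(s))-V(s)\bigr|\;\le\;|q-p|+\frac14\,\mathbb E\,\bigl|f(s)-\Delta(s)\bigr|. \tag{5}
$$

Appendix A.1 contains the proof. It places $g(q,\Delta)$ between $V$, which has mean $p$, and an affine function of $V$ that has mean $q$.

In GAVE the prior estimate comes from $m$ sibling rollouts. Their rewards $R_1,\dots,R_m$ are independent Bernoulli($p$) variables, independent of $s$. For a fixed critic $f$ and a pseudocount $\alpha>0$, set

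$$
\widetilde p_m=\frac{R_1+\dots+R_m+\alpha}{m+2\alpha},\qquad \varepsilon=\mathbb E\,|f(s)-\Delta(s)|.
$$

**Corollary 1** (Finite-sample bound; Anonymous, 2027, Corollary 1). *Averaging over the state and the sibling rewards,*

$$
\mathbb E\,\bigl|g(\widetilde p_m,f(s))-V(s)\bigr|\;\le\;\frac{\varepsilon}{4}+\frac{\sqrt{mp(1-p)+\alpha^2(1-2p)^2}}{m+2\alpha}. \tag{6}
$$

Appendix A.2 gives the deduction.

## 4 COMPARISON WITH EXISTING PROOFS

The evidence term in Eq. (5) comes from the slope bound for the sigmoid, a step we keep from the original proof. The arguments differ in how they establish $\mathbb E|U-V|\le|q-p|$ for $U=g(q,\Delta)$. Table 1 lists what each requires when written out in full.

**Table 1:** Routes to the bound with exact evidence.

| Route | Intermediate construction | Source of the inequality |
|---|---|---|
| Anonymous (2027) | Conditional densities, their mixtures, and an integral formula for the error | A polynomial identity bounding the integrand |
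| Tasche (2014) | The same integral, for the bias | Strict convexity of a parametrized expectation |
| Via Francetich & Kreps (2014) | A second joint law and two conditional means | A second-moment inequality, then reweighting |
| Posterior transformation | $U$ solved for as a function of $V$ | A curvature check, then Jensen's inequality |
| This note | Eq. (3) | $pz^2\le qz^2$ |

**Integral formulas.** Let $\mu_r$ be the density of $s$ given $R=r$. The first two routes reduce the claim to

$$
\int\frac{\mu_0\mu_1}{q\mu_1+(1-q)\mu_0}\le 1,
$$

which then needs its own proof. Anonymous (2027) bounds the integrand by the mixture with its weights exchanged and treats $q\in\{0,1\}$ separately. Tasche (2014) assumes interior priors and uses a lemma proved by differentiating under an expectation. Our argument never computes the error, so it needs neither the reduction nor the integral estimate. The endpoints require no separate treatment.

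**Change of measure.** Another route introduces the joint law $P_q$ under which success has prior $q$. One shows that $\mathbb E[U\mid R=1]=\mathbb E_q[U^2]/q\ge q$, deduces $\mathbb E[U\mid R=0]\le q$, and recombines these means with weights $p$ and $1-p$. Our argument takes expectations only under the on-policy law.

**Concavity.** The shortest alternative we know, which we regard as folklore, eliminates $\Delta$ to write $U=T(V)$. One checks that $T(p)=q$ and that $T$ is concave for $q\ge p$, and then applies Jensen's inequality. The affine bound in our proof is the tangent to $T$ at $p$, and the original integrand bound can be rearranged into the same line. The saving lies in how this line is reached. In Eq. (3) it results from changing one letter in a denominator, so there is no need to derive $T$, determine its curvature, or guess a majorant.

## 5 RELATED WORK

**Updating with different priors.** Francetich & Kreps (2014) show that the expected posterior of the true state is at least its prior. Hart & Rinott (2020) strengthen this to likelihood-ratio dominance. Kartik et al. (2021) prove that, under ordering conditions, more informative experiments reduce expected disagreement. They also note that for two states their theorem is equivalent to the result of Francetich and Kreps. For $0<q<1$, the exact-evidence case of Proposition 1 is their Corollary 1 with one experiment uninformative. Removing the absolute value by the ordering of the posteriors, as we do, is also a step in their work. The transformation between posteriors appears in Alonso & Câmara (2016), among others. Our proof invokes none of these results.

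**Prior shift and mixture proportions.** Saerens et al. (2002) adjust classifier outputs to a new class prior, which they estimate by the EM algorithm. Tasche (2014, Proposition 2.8) proves, in our notation, that $|\mathbb E\,U-p|\le|q-p|$. The ingredients of Section 3.1 are classical in this area. The fraction $z/(1+qz)$ is the likelihood score of a mixture proportion (see Tasche, 2014, Section 3), and its monotonicity expresses the concavity of the log-likelihood. Eq. (3) is the single-observation form of the relation between an EM update and a scaled gradient step (Xu & Jordan, 1996). Here these facts are used to prove the stability bound directly.

## 6 CONCLUSION

Once the Bayesian update is centered at its prior, non-amplification of prior error follows from one cross-multiplication and the identity $\mathbb E\,V=p$. The slope bound for the sigmoid then gives the full stability theorem for GAVE. The finite-sample guarantee follows with its constants unchanged.

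## AI USE STATEMENT

This note, including its proofs, was written by an AI model. It reports no experiments.

## A PROOFS

### A.1 PROOF OF PROPOSITION 1

*Proof.* We may assume that $\Delta$ is finite almost surely, since otherwise the right side of Eq. (5) is infinite. Put $U=g(q,\Delta)$ and $z=e^\Delta-1$. If $q\ge p$, then

$$
V\;\le\;U\;=\;q+q(1-q)\frac{z}{1+qz}\;\le\;q+q(1-q)\frac{z}{1+pz}\;=\;q+\frac{q(1-q)}{p(1-p)}\,(V-p). \tag{7}
$$

The first inequality holds because $g$ is nondecreasing in the prior, and the second because $pz^2\le qz^2$. The equalities are Eq. (3) at $q$ and at $p$.

Since $\mathbb E\,V=p$, the last expression has mean $q$. Hence $\mathbb E|U-V|=\mathbb E\,U-p\le q-p$. If $q\le p$, both inequalities in Eq. (7) reverse, and $\mathbb E|U-V|=p-\mathbb E\,U\le p-q$.

Finally, $\partial_\delta g=g(1-g)\in[0,\tfrac14]$ for every $q\in[0,1]$, so

$$
\mathbb E\,|g(q,f)-V|\;\le\;\mathbb E\,|U-V|+\mathbb E\,|g(q,f)-U|\;\le\;|q-p|+\tfrac14\,\mathbb E\,|f-\Delta|. \qquad\square
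$$

### A.2 PROOF OF COROLLARY 1

*Proof.* This is the standard bias–variance computation, as in Anonymous (2027). Since $\widetilde p_m$ is independent of $s$, we can apply Proposition 1 at each of its values and average. This bounds the left side of Eq. (6) by $\varepsilon/4+\mathbb E|\widetilde p_m-p|$. Now

$$
\widetilde p_m-p=\frac{\sum_{j=1}^m(R_j-p)+\alpha(1-2p)}{m+2\alpha}.
$$

The terms $R_j-p$ are independent and centered, so the numerator has second moment $mp(1-p)+\alpha^2(1-2p)^2$. The inequality $\mathbb E|X|\le\sqrt{\mathbb E X^2}$ completes the proof. $\square$

## B DEGENERATE CASES

The following remarks are not needed for the proofs above.

**States that determine the outcome.** Such states have $\Delta=\pm\infty$. Define $g(q,\pm\infty)$ as the limit in $\delta$. For each real $\delta$, the algebra in Eq. (7) places $g(q,\delta)$ between $g(p,\delta)$ and $q+\frac{q(1-q)}{p(1-p)}\bigl(g(p,\delta)-p\bigr)$. This ordering persists in the limit, so $\mathbb E|g(q,\Delta)-V|\le|q-p|$ holds even when these states have positive probability.

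**Prompts with a certain outcome.** If $p\in\{0,1\}$, then $V=p$ almost surely and $\Delta$ is undefined. Under the natural convention $\Delta=0$, we have $U=q$ and $|U-V|=|q-p|$. The last display of Appendix A.1 then gives Eq. (5) in this case too.
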